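\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Rotate and Round: A Short Proof of the Generalization Bound\\ for Fast Spatio-Temporal Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li et al.\ support their fast spatio-temporal residual network (FSTRN) with a covering bound and a generalization bound. Their proof relies on Maurey's sparsification lemma, on product rules for the covering numbers of chains and shortcuts, and on the entropy integral. This paper gives an elementary proof. In the singular basis of its input, a layer ranges over a subset of an $\ell_1$ ball, so it is covered by rounding coordinates to integers. Rounding the layers in place, one after another, covers the network, and shortcuts need no separate argument. The only probabilistic result quoted is McDiarmid's inequality. The statements printed by Li et al.\ are false without corrections to a norm, to the complexity constant and to the range of the loss, and we give a counterexample for each. We prove the corrected statements, with a constant at least as good as the original method can give and with smaller coefficients in the generalization bound.
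\end{abstract}

\section{Introduction}

FSTRN \cite{li} estimates a high-resolution video from a low-resolution one. It is built from factorized residual blocks and two long shortcuts. Its theoretical guarantee has two parts. First, the outputs of the network on $N$ training inputs have an $\varepsilon$-cover of logarithmic size $R/\varepsilon^2$, where $R$ is controlled by norms and involves the width only through a logarithm. Second, with probability at least $1-\delta$, the generalization error is at most
\begin{equation}\label{eq:source}
\frac{8}{N^{3/2}}+\frac{36}{N}\sqrt R\,\log N+3\sqrt{\frac{\log(2/\delta)}{2N}}.
\end{equation}
The proof in \cite{li} imports five lemmas and then follows a system of covering radii through the architecture.

Much of this machinery can be avoided. The established argument expands the output of a layer along the rows of its input. These rows may be correlated, so the expansion is sparsified by random sampling. We expand along the singular vectors of the input instead. The coefficients obey the same $\ell_1$ bound, but the directions are now orthonormal, and each coefficient can be rounded separately.

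The formulas in \cite{li} cannot be proved literally. Two discrepancies are misprints: its appendix bounds the \emph{logarithm} of the covering number, and uses $R/\varepsilon^2$ where its main text has $R/\varepsilon$. Three more are substantive. The distance to the reference weights must be measured in the $(2,1)$ norm, and the loss must be bounded, as the imported lemmas require. Also, the expression for $R$ must be recomputed, since it omits, for instance, the norm of the last layer.

The paper makes three contributions:
\begin{itemize}
\item A deterministic cover of one layer by rounding (Lemma~\ref{lem:round}). It takes the place of Maurey's lemma and of the matrix covering lemma derived from it.
\item Short, complete proofs of both bounds (Theorems~\ref{thm:cover} and~\ref{thm:gen}), with no covering rules for sums or compositions and no recursion for the radii of the layers.
\item Examples showing that the corrections are necessary, and a check that nothing is lost against the original method (Section~\ref{sec:disc}).
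\end{itemize}

\section{Related work}

\subsection{Bounds for chain-like networks}

The closest work is that of Bartlett, Foster and Telgarsky \cite{bft}. Following Zhang \cite{zhang}, they cover a layer with Maurey's lemma \cite{pisier}. They then induct over the layers and apply Dudley's integral \cite{dudley}. We keep two of their ideas: the cover of a layer may depend on the choices made in earlier layers, and the error is shared among the layers with exponent $2/3$. Short proofs of other norm-based bounds are known, but they do not give this one. Layer peeling \cite{grs} pays a product of Frobenius norms, and the PAC-Bayesian argument of \cite{nbs} pays a power of the width.

Our tools have precedents. Covers of $\ell_1$ balls are classical \cite{schutt}, and diagonalization was used to cover kernel classes in \cite{wss}. Changing one layer at a time is familiar from parameter-counting bounds \cite{ls}. Recently, Shamir \cite{shamir} combined a projection of the input onto its principal directions with random compression of the later layers, obtaining entropy of order $\varepsilon^{-4}$ under Frobenius constraints. We are not aware of an earlier proof of the $(2,1)$ bound by rotation and rounding.

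\subsection{Bounds for residual networks}

He, Liu and Tao \cite{hlt} extend \cite{bft} to shortcuts by splitting a network into a stem and vines, and the analysis in \cite{li} rests on their results. Graf et al.\ \cite{graf} give a more modular treatment through covering rules for sums and compositions. They also obtain refinements specific to convolutions, which we do not pursue. The norm-based bounds of both papers use Maurey's lemma.

\section{Fast spatio-temporal residual network}

\subsection{Network structure}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|A\|_\sigma$ for the spectral norm, and $\|A\|_{2,1}$ for the sum of the Euclidean norms of the rows of $A$. Logarithms are natural. The $N$ inputs are the columns of a matrix $X$. The model analyzed in \cite{li} is
\begin{equation}\label{eq:net}
\begin{aligned}
F_0&=A_1X,\\
F_d&=F_{d-1}+A_2^dA_1^d\,\sigma^d(F_{d-1}),\qquad d=1,\dots,D,\\
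F_\theta(X)&=A_3A_2\,\sigma_1(F_D+F_0)+A_{HR}X.
\end{aligned}
\end{equation}
The superscript $d$ is the index of a block. The nonlinearities $\sigma^d$ and $\sigma_1$ are fixed, act on each column, vanish at $0$, and have Lipschitz constants $\rho^d$ and $\rho_1$. In \cite{li} they are PReLUs. Every weight matrix has at most $W$ rows and at most $W$ columns.

List the $L=2D+4$ matrices in order of evaluation:
\[
\theta=(A_{(1)},\dots,A_{(L)})=(A_1,A_1^1,A_2^1,\dots,A_1^D,A_2^D,A_2,A_3,A_{HR}).
\]
Each has a reference matrix $M$ and bounds $s$ and $b$, fixed in advance and carrying the same indices as the matrix. The \emph{admissible} matrices for layer $j$ form the set
\begin{equation}\label{eq:adm}
\mathcal A_j=\{A:\ \|A\|_\sigma\le s_{(j)},\ \|A-M_{(j)}\|_{2,1}\le b_{(j)}\},
\end{equation}
which we assume is nonempty. One may also confine $A$ to a linear subspace, such as the convolutions of a given shape. In either case $\mathcal A_j$ is compact and convex.

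\subsection{Input norms and gains}

Put $\gamma_d=1+\rho^ds_1^ds_2^d$ and $\Gamma=1+\prod_{d=1}^D\gamma_d$. For admissible weights, block $d$ is $\gamma_d$-Lipschitz, the map $F_0\mapsto F_D+F_0$ is $\Gamma$-Lipschitz, and both send $0$ to $0$. Let $Z_j$ be the input of layer $j$, that is, the matrix multiplied by $A_{(j)}$ in \eqref{eq:net}. Multiplying the Lipschitz constants before and after layer $j$ gives two facts, with $r_j$ and $\Lambda_j$ as in Table~\ref{tab:const}.
\begin{itemize}
\item[(P1)] $Z_j$ depends only on $X$ and $A_{(1)},\dots,A_{(j-1)}$, and $\|Z_j\|\le r_j\|X\|$.
\item[(P2)] Changing layer $j$ alone, from $A$ to $A'$, moves $F_\theta(X)$ by at most $\Lambda_j\|(A-A')Z_j\|$.
\end{itemize}
The proofs use nothing else about the architecture.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
\hline
Layer & Input bound $r_j$ & Gain $\Lambda_j$\\
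\hline\hline
$A_1$ & $1$ & $\rho_1s_2s_3\,\Gamma$\\
$A_1^d$ & $s_1\rho^d\prod_{i<d}\gamma_i$ & $\rho_1s_2s_3\,s_2^d\prod_{i>d}\gamma_i$\\
$A_2^d$ & $s_1\rho^ds_1^d\prod_{i<d}\gamma_i$ & $\rho_1s_2s_3\prod_{i>d}\gamma_i$\\
$A_2$ & $s_1\rho_1\Gamma$ & $s_3$\\
$A_3$ & $s_1\rho_1s_2\Gamma$ & $1$\\
$A_{HR}$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{The constants in (P1) and (P2).}
\label{tab:const}
\end{table}

\subsection{Network learning}

The training pairs $(x_n,y_n)$, $n=1,\dots,N$, are independent copies of $(x,y)$. The loss $l(u,y)$ is $1$-Lipschitz in $u$. This includes the Charbonnier loss $\sqrt{\|u-y\|^2+10^{-6}}$ of \cite{li} and its pixel-averaged form. We assume that $l(F_\theta(x),y)\in[0,B]$ for all admissible $\theta$ and all $(x,y)$ in the support. The expected and empirical risks are
\[
\mathcal R(F_\theta)=\E\,l(F_\theta(x),y),\qquad
\hat{\mathcal R}(F_\theta)=\frac1N\sum_{n=1}^N l(F_\theta(x_n),y_n).
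\]

\section{Theoretical analysis}

Let $\mathcal H=\{F_\theta(X):\theta\text{ admissible}\}$. Let $\mathcal N(\mathcal H,\varepsilon)$ be the least number of closed Frobenius balls of radius $\varepsilon$, with centers in $\mathcal H$, that cover $\mathcal H$.

\begin{theorem}[Covering bound for FSTRN]\label{thm:cover}
Put $c_j=b_{(j)}r_j\Lambda_j$ and
\begin{equation}\label{eq:R}
R=\|X\|^2\log(2W^2)\Big(\sum_{j=1}^Lc_j^{2/3}\Big)^3.
\end{equation}
Then $\log\mathcal N(\mathcal H,\varepsilon)\le R/\varepsilon^2$ for every $\varepsilon>0$.
\end{theorem}

The same quantity, evaluated on the training inputs, controls the generalization error.

\begin{theorem}[Generalization bound for FSTRN]\label{thm:gen}
Let $0<\delta<1$. With probability at least $1-\delta$, every admissible $\theta$ satisfies
\begin{equation}\label{eq:gen}
\mathcal R(F_\theta)\le\hat{\mathcal R}(F_\theta)+\frac{3B}{N^{3/2}}+\frac{12}{N}\sqrt R\,\log N+3B\sqrt{\frac{\log(1/\delta)}{2N}}.
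\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app}. The lemmas used in \cite{li} require $B=1$, and in that case \eqref{eq:gen} implies \eqref{eq:source}. For bounded inputs $R=O(N)$, so the rate is $O(N^{-1/2}\log N)$. If one assumes only $\|A-M\|_\sigma\le b$, as printed in \cite{li}, then $\|A-M\|_{2,1}\le Wb$, and both theorems hold with $W^2R$ in place of $R$.

\section{Discussion}\label{sec:disc}

We first remove the corrections one at a time, and then compare the result and its proof with the earlier ones. This section is not used in the proofs.

\subsection{Settings}

Let all matrices be $W\times W$, and let the nonlinearities be PReLUs with slope in $[0,1]$. To test the covering bound, we use one input of norm $16$ and $\varepsilon=2$.

To test the generalization bound, we take $W=2N$, $x$ uniform on the standard basis, $y=0$, and the Charbonnier loss. Suppose that all outputs have norm at most $1/4$, so that $B=1$ is valid. Suppose also that, on these inputs, the class contains $x\mapsto Px/4$ for every coordinate projection $P$. The projection onto the coordinates missing from the sample has empirical risk $10^{-3}$ and expected risk at least $1/8$. Hence \eqref{eq:source} fails on every sample for large $N$ if it is used with a constant $R=O(N\log N)$.

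\subsection{Ablation of the corrections}

\textbf{The norm.} Freeze all layers except $A_{HR}$ by setting their bounds $b$ to zero, and take $A_3=0$. Let $M_{HR}=0$ and $s_{HR}=b_{HR}=1/4$, with distance measured in the spectral norm. The printed covering bound becomes $\|X\|^2\log(2W^2)/(16\varepsilon^2)$, which equals $4\log(2W^2)$ in the first test. But the outputs fill a ball of radius $4$ in $\mathbb R^W$, so a volume comparison gives $\log\mathcal N\ge W\log2$. This is larger for $W=64$. In the second test the printed $R$ is $O(N\log N)$, so the generalization bound fails too.

\textbf{The constant.} Let $t>0$. Freeze $A_2=I$, $A_3=I/t$, and $A_1^d=A_2^d=A_{HR}=0$. Take $M_1=0$, $s_1=t/8$ and $b_1=tW$, so that the distance constraint is inactive in either norm. By positive homogeneity the class is $\{x\mapsto\sigma_1(Ax):\|A\|_\sigma\le1/4\}$ for every $t$. The printed covering bound does not involve $s_3$, and here it is proportional to $t^2$. In the first test the outputs include $4e_1$ and $4e_2$, so $\log\mathcal N\ge\log2$. For small $t$, both printed bounds therefore fail, whichever norm is used.

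\textbf{The loss.} Let the class consist of the zero map, so that $R=0$. Let $\|y\|=t$ with probability $1/(2N)$, and $y=0$ otherwise. With probability at least $1/2$ every training target is zero. The generalization error is then at least $t/(2N)-10^{-3}$, which is unbounded in $t$.

\subsection{Comparisons with earlier proofs}

\textbf{Strength.} The method of \cite{bft,hlt,li} covers layer $j$ at some radius $\varepsilon_j$, at a logarithmic cost of $\lceil b_{(j)}^2r_j^2\|X\|^2/\varepsilon_j^2\rceil\log(2W^2)$. Propagating these errors to the output gives the radius $\varepsilon=\sum_j\Lambda_j\varepsilon_j$. By H\"older's inequality,
\[
\Big(\sum_jc_j^{2/3}\Big)^3\le\Big(\sum_j\Lambda_j\varepsilon_j\Big)^2\sum_j\frac{b_{(j)}^2r_j^2}{\varepsilon_j^2}.
\]
So $R/\varepsilon^2$ is at most the total cost for every choice of radii. This includes the recursive choice in \cite{li}, once it is carried through all layers. For a chain-like network, (P1) and (P2) hold with $r_j\Lambda_j=\prod_i\rho_i\prod_{i\ne j}s_i$, and our proof gives \cite[Theorem 3.3]{bft} with exactly its constant.

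\textbf{Simplicity.} Table~\ref{tab:compare} lists what replaces the five lemmas imported in \cite{li}. The main saving is in the first two rows. The last two rows are standard arguments, shortened for this setting.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|p{6.2cm}|p{5.6cm}}
\hline
Step & Earlier proofs \cite{bft,hlt,li,graf} & This paper\\
\hline\hline
One layer & Maurey's lemma, applied to a rescaled dictionary & Rounding in an orthonormal basis\\
Network & Covering rules for chains and for shortcuts, and a recursion for the radii & $L$ replacements and the triangle inequality\\
Complexity & Dudley's entropy integral & A recursion with a constant increment\\
Risk & Symmetrization and two concentration steps & Symmetrization and one concentration step\\
\hline
\end{tabular}
\caption{Ingredients of the proofs.}
\label{tab:compare}
\end{table}

\section{Conclusion}

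Once correctly stated, the covering bound for FSTRN follows from rounding each layer in the singular basis of its input, and the generalization bound follows from it in two short steps. The architecture enters only through (P1) and (P2). The proof therefore applies to any arrangement of shortcuts for which these two facts hold.

\appendix
\section{Proof}\label{app}

\subsection{Preliminary}

We quote McDiarmid's inequality \cite{mcd}. Suppose that a function $\Psi$ of $N$ independent random variables changes by at most $c$ when any one of them is changed. Then $\Psi\le\E\Psi+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

For a bounded set $V\subset\mathbb R^N$, put $w(V)=\E\sup_{v\in V}\langle\xi,v\rangle$, where $\xi$ is uniform on $\{-1,1\}^N$. If $V$ is finite and its elements have norm at most $a$, then
\begin{equation}\label{eq:max}
w(V)\le a\sqrt{2\log|V|}.
\end{equation}
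This is Massart's bound \cite{massart}. To prove it, note that $e^{\lambda w(V)}\le\sum_{v\in V}\prod_n\cosh(\lambda v_n)\le|V|e^{\lambda^2a^2/2}$ by Jensen's inequality, and optimize over $\lambda>0$.

\subsection{Covering bound of FSTRN}

\begin{lemma}[Rotate and round]\label{lem:round}
Let $\mathcal A$ be a nonempty compact convex set of matrices with at most $W$ rows and columns, all satisfying $\|A-M\|_{2,1}\le b$. For every input matrix $Z$ and every real $k>0$, there is a set $\mathcal C\subset\mathcal A$ with $|\mathcal C|\le(2W^2)^k$ such that each $A\in\mathcal A$ has some $\hat A\in\mathcal C$ with
\[
\|(A-\hat A)Z\|\le b\|Z\|/\sqrt k.
\]
\end{lemma}

\begin{proof}
Put $h=b\|Z\|/k$. If $h=0$, any single matrix in $\mathcal A$ will do, so assume $h>0$.

\emph{Rotate.} Take a singular value decomposition $Z=\sum_p\tau_pu_pv_p^\top$, which has at most $W$ terms. If $a_i^\top$ are the rows of $A-M$, then
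\[
AZ=MZ+h\sum_{i,p}z_{ip}\,e_iv_p^\top,\qquad z_{ip}=\tau_p\langle a_i,u_p\rangle/h.
\]
The matrices $e_iv_p^\top$ are orthonormal, do not depend on $A$, and number at most $W^2$. By Cauchy--Schwarz, $\sum_p\tau_p|\langle a_i,u_p\rangle|\le\|Z\|\|a_i\|$. Summing over $i$ gives $\|z\|_1\le k$.

\emph{Round.} Round every coordinate of $z$ toward zero. This gives an integer vector $q$ with $\|q\|_1\le\lfloor k\rfloor$. If $f<1$ is the largest rounding error, then
\[
\|z-q\|^2\le f\|z\|_1\le fk\le k.
\]
To get the base $2W^2$ rather than $2W^2+1$, we adjust the parity. If $\lfloor k\rfloor-\|q\|_1$ is odd, and hence $k\ge1$, move a coordinate with error $f$ one step away from zero, so that its error becomes $1-f$. The squared error is then at most $fk+1-2f\le k$. Now $q$ is a sum of exactly $\lfloor k\rfloor$ signed standard basis vectors, after padding with canceling pairs. So $q$ takes at most $(2W^2)^k$ values, and the point $Y_q=MZ+h\sum q_{ip}e_iv_p^\top$ is within $h\sqrt k=b\|Z\|/\sqrt k$ of $AZ$.

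For each $q$, put into $\mathcal C$ one matrix $\hat A\in\mathcal A$ for which $\hat AZ$ is the projection of $Y_q$ onto the compact convex set $\mathcal AZ$. Projection does not increase the distance to $AZ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Put $S=\sum_jc_j^{2/3}$ and $k_j=c_j^{2/3}S^2\|X\|^2/\varepsilon^2$. If $k_j=0$, then $c_j\|X\|=0$, and by (P1) and (P2) layer $j$ has no effect on the output. We fix each such layer at one admissible matrix and skip it below. For every other $j$ and every $Z$, fix a set $\mathcal C_j(Z)$ given by Lemma~\ref{lem:round} for $\mathcal A_j$ and $k_j$.

Take any admissible network. For $j=1,\dots,L$ in turn, replace its $j$-th matrix by the approximation in $\mathcal C_j(Z_j)$, where $Z_j$ is the input of layer $j$ in the \emph{current} network. The network remains admissible throughout. By (P1) and (P2), step $j$ moves the output by at most $c_j\|X\|/\sqrt{k_j}=\varepsilon c_j^{2/3}/S$. The total movement is therefore at most $\varepsilon$.

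By (P1), the set $\mathcal C_j(Z_j)$ is determined by the replacements already made. So the number of possible final networks is at most $\prod_j(2W^2)^{k_j}=\exp(R/\varepsilon^2)$.
\end{proof}

\subsection{Generalization bound for FSTRN}

The first step below is chaining \cite{dudley}, in a case where every scale costs the same. The second is the usual symmetrization \cite{bm}. All suprema are measurable, because the losses are continuous in $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $T\subset[0,B]^N$ be the set of loss vectors $(l(F_\theta(x_n),y_n))_{n\le N}$ of admissible networks.

(1) \emph{The size of $T$.} Put $\varepsilon_i=e^{-i}B\sqrt N/2$. Let $V_0$ consist of the center of the cube $[0,B]^N$. It is an $\varepsilon_0$-cover of $T$, and $w(V_0)=0$. For $i\ge1$, since the loss is $1$-Lipschitz, Theorem~\ref{thm:cover} gives an $\varepsilon_i$-cover $V_i\subset T$ with $\log|V_i|\le R/\varepsilon_i^2$. Each point of $V_i$ is a point of $V_{i-1}$ plus a vector of norm at most $\varepsilon_{i-1}=e\varepsilon_i$. Applying \eqref{eq:max} to these at most $|V_i|$ vectors gives
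\[
w(V_i)\le w(V_{i-1})+e\sqrt{2R}.
\]
Also $w(T)\le w(V_m)+\sqrt N\varepsilon_m$ by Cauchy--Schwarz. Taking $m=\lfloor\frac32\log N\rfloor$ and using $3\sqrt2\,e<12$, we obtain
\begin{equation}\label{eq:w}
\frac2N\,w(T)\le Be^{-m}+\frac{2em\sqrt{2R}}{N}\le\frac{3B}{N^{3/2}}+\frac{12}{N}\sqrt R\,\log N.
\end{equation}

(2) \emph{The generalization error.} Put $\Phi=\sup_\theta\big(\mathcal R(F_\theta)-\hat{\mathcal R}(F_\theta)\big)$. Let $l_n(\theta)$ be the loss on the $n$-th example, and $l_n'(\theta)$ the loss on an independent copy of that example. Exchanging an example with its copy preserves the joint law, so
\[
\E\Phi\le\E\sup_\theta\frac1N\sum_n\big(l'_n(\theta)-l_n(\theta)\big)
=\E\sup_\theta\frac1N\sum_n\xi_n\big(l'_n(\theta)-l_n(\theta)\big)\le\frac2N\,\E\,w(T).
\]
Thus $\Psi=\Phi-\frac2Nw(T)$ has $\E\Psi\le0$. Changing one example changes $\Phi$ by at most $B/N$ and $w(T)$ by at most $B$, hence $\Psi$ by at most $3B/N$. By McDiarmid's inequality, $\Psi\le3B\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$. Adding \eqref{eq:w} gives \eqref{eq:gen}.
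\end{proof}

\end{document}
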